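# Tail exponents guaranteed by scattering moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decay of scattering moments across scales is used as a measure of intermittency. We determine what this decay implies for the tails of a process with ergodic stationary increments. Wavelets are $C^1$, compactly supported and satisfy the Littlewood–Paley condition, and moments are taken along increasing scales. If the moments of order at most $m\ge2$ are bounded at all scales by a self-similar power law of slope $-\gamma$, with $0<\gamma\le1/2$, then the increments have finite moments of every degree below $1+\gamma+\cdots+\gamma^{m-1}$. For $C^\infty$ wavelets with two vanishing moments, this exponent is optimal for each $m$ and $\gamma$. The Gaussian slope $-1/2$ thus guarantees the exponent $2-2^{1-m}$, and at no finite order does it guarantee a finite variance. For these wavelets we also construct a process with mixing increments whose first- and second-order moments all lie within a factor $1\pm\varepsilon$ of those of a fractional Brownian motion, and whose increments have infinite moments of every degree above $3/2$.

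## 1. Introduction

Large and rare bursts make polynomial moments hard to estimate. Scattering moments, introduced by Mallat [8], avoid high powers: they average the output of a cascade of wavelet convolutions and moduli, and they exist as soon as the increments are integrable. Bruna, Mallat, Bacry and Muzy [4] proposed to read intermittency from their decay across scales. On a logarithmic plot, normalized second-order moments of fractional Brownian motions have slope $-1/2$, which they interpret as an absence of intermittency. For $\alpha$-stable Lévy processes they obtain the slope $\alpha^{-1}-1$ by a heuristic argument, and use it to estimate $\alpha$.

These computations go from a model to its scattering moments. So do the later results of Liu, Sheu and Wu on limits of scattering transforms [6, 7], and those of Perlmutter, He and Hirn on compound Poisson processes [10]. A nonparametric interpretation needs the converse. If the moments decay like Gaussian ones, how heavy can the tails be, and how much is gained by computing more layers? We know of no earlier bound of this kind that does not assume a model.

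This paper shows that $m$ layers with slope $-\gamma$, for $0<\gamma\le1/2$, guarantee the tail exponent
$$q_m=1+\gamma+\cdots+\gamma^{m-1}.\tag{1}$$
For the Gaussian slope, $m=2,3,4,\ldots$ gives $3/2,\ 7/4,\ 15/8,\ldots$ For the Lévy slope, $q_m$ increases to $\alpha$ without reaching it.

The bound at $m=2$ rests on a classical mechanism: a large positive value takes a long time to be offset by bounded negative ones. It explains the loss of one moment between service times and waiting times in a queue [5], and between a coboundary and its transfer function [1]. Here we iterate it through the layers. The main difficulty is to prove optimality, which requires hiding a burst from all scattering paths at once.

Section 2 gives the tail bound for processes with ergodic stationary increments and compactly supported $C^1$ Littlewood–Paley wavelets. Section 3 gives two constructions, both for wavelets with two vanishing moments. The first shows that (1) is optimal at every order when the wavelet is $C^\infty$. The second approximates the first- and second-order moments of a fractional Brownian motion, uniformly over increasing scales, by those of a process with mixing increments of infinite variance. It applies to $C^1$ wavelets and reaches the exponent $3/2$ for $C^\infty$ wavelets. The theorems are proved in Appendices A, B and C.

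### Notation

Processes are measurable and indexed by $\mathbb R$. For a stationary process we write $\|f\|=\mathbf E|f(0)|$. For a stationary signed random measure, $\|f\|$ is the mean total variation per unit length. Periodic functions and measures are identified with their uniform random shifts. The norms $\|\cdot\|_p$ are those of $L^p(\mathbb R)$, so $\|f\star G\|\le\|f\|\,\|G\|_1$.

A process is $R$-dependent if its restrictions to sets at distance at least $R$ are independent. The weak norm $\|\xi\|_{q,\infty}=\sup_y y\,\mathbf P(|\xi|>y)^{1/q}$ of a random variable is equivalent to a norm when $q>1$. Positive constants $c,C$ may change from line to line. We set $q_0=0$, so that $q_k=1+\gamma q_{k-1}$.

## 2. Scattering decay and tails of increments

### 2.1. Decay of scattering moments

Throughout, $\psi$ is a nonzero complex $C^1$ function supported in $[-1/2,1/2]$, with $\int\psi=0$. Its Fourier transform is $\Psi$, and $\psi_j(t)=2^{-j}\psi(2^{-j}t)$. It has two vanishing moments if also $\int t\psi(t)\,dt=0$. The Littlewood–Paley condition is
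$$\sum_{j\in\mathbb Z}\bigl(|\Psi(2^j\omega)|^2+|\Psi(-2^j\omega)|^2\bigr)=2,\qquad\omega\ne0.\tag{2}$$

Write $U_jf=|f\star\psi_j|$ and $U[j_1,\ldots,j_n]=U_{j_n}\cdots U_{j_1}$. Each $U_j$ is $\|\psi\|_1$-Lipschitz, both for $\|\cdot\|$ and in $L^2(\mathbb R)$. The scattering moments of a real process $X$ with integrable stationary increments are
$$\overline SX(j_1,\ldots,j_n)=\mathbf E\bigl(U[j_1,\ldots,j_n]X\bigr).$$

Fix $m\ge2$, $0<H<1$ and $0<\gamma\le1/2$. We study the condition
$$\overline SX(j_1,\ldots,j_n)\le A\,2^{Hj_1}\,2^{-\gamma(j_n-j_1)}\qquad\text{for }1\le n\le m,\quad j_1<\cdots<j_n.\tag{3}$$
The exponents $H$ and $-\gamma$ are the first- and second-order slopes of [4]. The two reference models satisfy (3) at all orders.

**Proposition 2.1.** *Condition (3) holds for every $m$, with $A$ depending on $m$, in the following cases:*

1. *$X=B_H$ is a fractional Brownian motion, $\gamma=1/2$, and $\psi$ has two vanishing moments;*
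2. *$X$ is a symmetric $\alpha$-stable Lévy process, $1<\alpha<2$, $H=1/\alpha$ and $\gamma=1-1/\alpha$.*

We use two standard Gaussian inequalities [3]. Suppose that a functional $\Xi$ of a white noise changes by at most $\Lambda\|h\|_2$ when $h$ is added to the noise. Then
$$\mathbf E|\Xi-\mathbf E\Xi|^4\le C\Lambda^4,\qquad\operatorname{Var}\Xi\le\mathbf E\|\nabla\Xi\|_2^2.\tag{4}$$

*Proof.* Self-similarity settles $n=1$. The process $B_H\star\psi_j$ is the convolution of a real white noise with a filter $h_j$ such that
$$|\hat h_j(\omega)|=c\,|\Psi(2^j\omega)|\,|\omega|^{-H-1/2}\le C2^{(H+1/2)j}.\tag{5}$$
The centered variable $U[j_1,\ldots,j_{n-1}]B_H\star\psi_{j_n}(0)$ is therefore Lipschitz with $\Lambda=C2^{(H+1/2)j_1}\|\psi_{j_n}\|_2$. Then (4) gives (3).

In the stable case, $Y=U[j_1,\ldots,j_{n-1}]X$ is $R$-dependent with $R=2^{j_{n-1}+1}$, and
$$Y\star\psi_{j_n}(0)=\int_0^R\sum_k\psi_{j_n}(-u-kR)\bigl(Y(u+kR)-\mathbf EY\bigr)\,du.$$
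A sum of $s$ independent centered variables of weak $L^\alpha$ norm at most one exceeds $y$ in modulus with probability at most $Csy^{-\alpha}$. This follows by truncating at $y$ and applying the Markov and Chebyshev inequalities to the two parts. Here $s\le2^{j_n+1}/R$, so
$$\|U_{j_n}Y\|_{\alpha,\infty}\le C2^{-\gamma(j_n-j_{n-1})}\|Y\|_{\alpha,\infty}.$$
We iterate, starting from $\|X\star\psi_{j_1}\|_{\alpha,\infty}=C2^{j_1/\alpha}$. ∎

### 2.2. Tail bound

The following theorem assumes no independence and no mixing rate.

**Theorem 2.2.** *Suppose that $\psi$ satisfies (2). Let $X$ have integrable, ergodic stationary increments and satisfy (3). For all $\tau,y>0$, the increment $\Delta_\tau=X(\tau)-X(0)$ satisfies*
$$\mathbf P\bigl(|\Delta_\tau-\mathbf E\Delta_\tau|>yA\tau^H\bigr)\le Cy^{-q_m},$$
*where $C$ depends only on $\psi,m,H,\gamma$. In particular, $\mathbf E|\Delta_\tau|^q<\infty$ for $0<q<q_m$.*

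The proof is in Appendix A. To see where the exponent comes from, consider a burst of mass $y$ in a layer of scale $T$ and mean $T^{-\gamma}$. Coarser wavelets see this burst unless it is offset by a deficit of equal mass. Since the layer is nonnegative, the deficit must last a time of order $yT^\gamma$ at least. The burst thus reappears in the next layer, at the scale $yT^\gamma$.

Starting from $T=1$, it reaches the scale $y^{q_{m-1}}$ in layer $m$, whose mean is at most $y^{-\gamma q_{m-1}}$. The rate of such bursts is therefore at most of order $y^{-1-\gamma q_{m-1}}=y^{-q_m}$.

## 3. Processes with hidden bursts

We construct processes whose bursts are offset almost as quickly as positivity allows. Section 3.1 treats the decay condition at any order. Section 3.2 treats the values of first- and second-order moments.

### 3.1. Optimality at every order

**Theorem 3.1.** *Suppose that $\psi$ is $C^\infty$ and has two vanishing moments. For all $m\ge2$, $0<H<1$ and $0<\gamma\le1/2$, there is an integrable ergodic stationary process $X$ which satisfies (3) and*
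$$\mathbf E|X(1)-X(0)|^q=\infty\qquad\text{for all }q>q_m.$$

The proof is in Appendix B. It uses $m$ nested trains of pulses. A pulse of one train is paid for by slightly lowering many pulses of the preceding train. The modulus is homogeneous, so pulses of the same shape keep their relative weights in each layer. Each layer can then uncover at most one more train.

There are wavelets which satisfy the hypotheses of both theorems. Take $g\in C_c^\infty(-1/4,1/4)$ with two vanishing moments and $\int|\hat g(\omega)|^2\,d\omega/|\omega|=2$. The function $\int_1^2|\hat g(s\omega)|^2\,ds/s$ is nonnegative, rapidly decreasing and of exponential type at most one. The Fejér–Riesz factorization for entire functions [2, Section 7.5] writes it as $|\Psi(\omega)|^2$, with $\Psi$ of type at most $1/2$. The resulting $\psi$ has all the required properties.

For such wavelets, $q_m$ is exactly the supremum of the degrees for which (3) guarantees finite moments. Each additional layer multiplies the gap to $1/(1-\gamma)$ by $\gamma$. The process of Theorem 3.1 is ergodic but not mixing, and only upper bounds on its scattering moments are asserted. The next section removes both restrictions at the second order, for the Gaussian slope.

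### 3.2. Imitating fractional Brownian motions

The estimators of [4] use the moments $\overline SX(j_1)$ and $\overline SX(j_1,j_2)$ with $j_1<j_2$. All of them can be simultaneously close to Gaussian values when the variance is infinite.

**Theorem 3.2.** *Suppose that $\psi$ is $C^r$, with $r\in\{1,2,\ldots,\infty\}$, and has two vanishing moments. Let $0<H<1$ and $\varepsilon>0$. There is an integrable stationary process $V$, independent of $B_H$, such that $X=B_H+V$ has mixing increments and*
$$\left|\frac{\overline SX(j_1)}{\overline SB_H(j_1)}-1\right|\le\varepsilon,\qquad\left|\frac{\overline SX(j_1,j_2)}{\overline SB_H(j_1,j_2)}-1\right|\le\varepsilon\qquad\text{for all integers }j_1<j_2.\tag{6}$$
*The increment $X(1)-X(0)$ and every wavelet coefficient $X\star\psi_j$ have infinite absolute moments of every degree*
$$q>\frac32+\frac2{2r+5},$$
*where the last term is zero if $r=\infty$.*

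The proof is in Appendix C. Small pulses are merged into large ones. The Gaussian background makes the response to a pulse nonlinear in its weight, so conserving the total weight is not enough. We also restore the number of small pulses by splitting larger ones, restore these by splitting still larger ones, and so on. Larger pulses lie farther away, but their response is closer to linear, and the two effects balance.

The threshold is $25/14<2$ already for $r=1$. If (2) holds, Proposition 2.1 and Theorem 2.2 show that any process with ergodic stationary increments satisfying (6) has increments with finite moments of degree below $3/2$. The threshold is thus optimal for $r=\infty$.

The process $X$ is not exactly self-similar. However, (6) implies that its normalized second-order moments depend only on $j_2-j_1$, up to an arbitrarily small relative error, and have slope $-1/2$. Neither property rules out wavelet coefficients with infinite variance at every scale.

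## Appendix A. Proof of Theorem 2.2

### A.1. Reconstruction in mean

Let $\psi^*(t)=\overline{\psi(-t)}$. Any real, integrable, ergodic stationary process satisfies
$$Y-\mathbf EY=\sum_j\operatorname{Re}(Y\star\psi_j\star\psi_j^*),\tag{7}$$
with convergence of partial sums for $\|\cdot\|$.

Indeed, let $k_j=\operatorname{Re}(\psi_j\star\psi_j^*)$. By (2), $\sum_jk_j=\delta$ as tempered distributions. The series $\varphi=\sum_{j\ge0}k_j$ converges uniformly, while $\delta-\varphi=\sum_{j<0}k_j$ has compact support and zero integral. Hence $\varphi$ is continuous, compactly supported and of integral one. With $\varphi_a(t)=2^{-a}\varphi(2^{-a}t)$, we have $\sum_{a\le j<b}k_j=\varphi_a-\varphi_b$. Continuity of translations in $L^1(\mathbf P)$ gives $Y\star\varphi_a\to Y$ as $a\to-\infty$. The mean ergodic theorem gives $Y\star\varphi_b\to\mathbf EY$ as $b\to\infty$.

### A.2. Propagation of excess mass

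For a nonnegative stationary process, define
$$\Theta(Y;R,y)=R^{-1}\,\mathbf E\Bigl(\int_0^RY(t)\,dt-y\Bigr)_+\le\mathbf EY.$$
The function $x\mapsto(x-y)_+$ is increasing and superadditive on $[0,\infty)$. Placing $\lfloor R'/R\rfloor$ intervals of length $R$ in $[0,R']$ gives
$$\Theta(Y;R,y)\le2\,\Theta(Y;R',y)\qquad\text{for }R\le R'.\tag{8}$$

Say that a nonnegative ergodic stationary process is of *type $(i,n)$* if $\mathbf EY\le2^{-\gamma i}$ and
$$\mathbf E\,U[j_1,\ldots,j_k]Y\le2^{-\gamma j_k}\qquad\text{for }1\le k\le n,\quad i<j_1<\cdots<j_k.$$

**Lemma A.1.** *Let $Y$ be of type $(i,n)$ and $T=2^i$. For $y>0$ and $R\le yT^\gamma/8$,*
$$\Theta(Y;R,y)\le C_n\Gamma_n(T,y),\qquad\text{where }\Gamma_n(T,y)=y^{1-q_{n+1}}T^{-\gamma^{n+1}}.$$

*Proof.* We use induction on $n$. The case $n=0$ is $\Theta\le\mathbf EY$. Put $T_*=y^{1/(1-\gamma)}$, so that
$$\Gamma_n(T,y)=T_*^{-\gamma}(T_*/T)^{\gamma^{n+1}}.$$
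If $T\ge T_*$, then $\mathbf EY\le T^{-\gamma}\le\Gamma_n(T,y)$ and we are done. Assume $T<T_*$, so that $T_*^{-\gamma}\le\Gamma_n(T,y)$. By (8), we may take $R=yT^\gamma/8$.

Let $\phi$ equal one on $[0,R]$, vanish outside $[-R,2R]$, and be affine in between. Then $\mathbf EY\int\phi\le y/2$. The function $\phi\star\psi_j$ is supported in an interval $I_j$ of length $R_j=4\max(R,2^j)$ and is bounded by
$$c_j=C\min(2^j/R,\ R/2^j).$$
Integrating (7) against $\phi$ gives
$$\int_0^RY-y\le\sum_jc_j\int_{I_j}U_jY-\frac y2.$$
Choose $c>0$, depending only on $\psi$, with $c\sum_jc_j\le1/2$. Taking positive parts and expectations yields
$$\Theta(Y;R,y)\le C\sum_j\min(2^j/R,1)\,\Theta(U_jY;R_j,cy).\tag{9}$$

For a large constant $M>1$, the inequalities $MT\le2^j\le T_*/M$ imply $R_j\le cy2^{\gamma j}/8$. We split (9) into three parts.

- If $2^j<MT$, we use $\mathbf EU_jY\le CT^{-\gamma}$. These terms sum to at most $CT^{1-2\gamma}/y\le CT_*^{-\gamma}$, because $\gamma\le1/2$.
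- If $2^j\ge MT$ and $2^j>T_*/M$, we use $\mathbf EU_jY\le2^{-\gamma j}$. These terms also sum to at most $CT_*^{-\gamma}$.
- Otherwise, the induction hypothesis applies to $U_jY$, which is of type $(j,n-1)$. These terms sum to at most
$$C\sum_j\min(2^j/R,1)\,\Gamma_{n-1}(2^j,y)\le C\Gamma_{n-1}(R,y)\le C\Gamma_n(T,y).\qquad∎$$

### A.3. Increments

We may assume $A=1$. By (3), $Y(t)=2^{-Hj}|X\star\psi_j(2^jt)|$ is of type $(0,m-1)$. For $y\ge8$, Lemma A.1 gives
$$\mathbf P\Bigl(\int_0^1Y>2y\Bigr)\le y^{-1}\Theta(Y;1,y)\le Cy^{-q_m}.$$
The average of $|X\star\psi_j|$ over an interval of length $2^j$ therefore has weak $L^{q_m}$ norm at most $C2^{Hj}$.

Apply (7) to $X(\cdot+\tau)-X$. Its $j$th term is the real part of the convolution of $X\star\psi_j$ with $\psi_j^*(\cdot+\tau)-\psi_j^*$. This kernel is supported in two intervals of length $2^j$ and is bounded by $C2^{-j}\min(1,\tau2^{-j})$. Since $q_m>1$ and $0<H<1$,
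$$\|\Delta_\tau-\mathbf E\Delta_\tau\|_{q_m,\infty}\le C\sum_j2^{Hj}\min(1,\tau2^{-j})\le C\tau^H.\qquad∎$$

## Appendix B. Proof of Theorem 3.1

### B.1. Nested trains

Fix a large integer $N$. Let $K$ tend to infinity through powers of two, and put $y=K^N$. Constants may depend on $N$, but not on $K$ or on wavelet scales. The exponents written $O(1)$ are bounded independently of $N$ and $K$.

Set $T_1=K^4$ and $d_1=1$. For $1\le k<m$, set
$$\ell_k=Ky/d_k,\qquad T_{k+1}=K\ell_k,$$
and let $d_{k+1}$ be the largest power of two not exceeding $K^{-2}T_{k+1}^{-\gamma}$. Let $L=y/d_m$. All these numbers are powers of two, and
$$T_k=y^{q_{k-1}}K^{O(1)},\qquad d_k=y^{1-q_k}K^{O(1)},\qquad L=y^{q_m}K^{O(1)}.\tag{10}$$
For large $N$ we thus have $\ell_k\ge K^2T_k$, $d_{k+1}\le K^{-3}d_k$, $d_kT_k\le y/K$ and $L\ge T_m$.

Call a quantity *negligible* if it is at most $CK^{-2}L^{-\gamma}$, and write $f\approx g$ if $\|f-g\|$ is negligible. For large $N$,
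$$K^{-N}\quad\text{and}\quad K^2d_kT_k/T_{k+1}\quad\text{are negligible}.\tag{11}$$
Indeed, their exponents in $y$ are $-1$ and $-1+(1-2\gamma)q_{k-1}$. Both are at most $-\gamma/(1-\gamma)$, which is strictly smaller than $-\gamma q_m$.

Choose a real $\chi\in C_c^\infty(-1/2,1/2)$ of integral one whose moments of degrees $1,\ldots,N$ vanish. Write
$$\chi_k(t)=\ell_k^{-1}\chi(t/\ell_k),\qquad\Pi_k=T_k\sum_{x\in T_k\mathbb Z}\delta_x.$$
Starting from $\mu_m=y\sum_{x\in L\mathbb Z}\delta_x$, define for $k=m-1,\ldots,1$
$$A_k=d_k-\mu_{k+1}\star\chi_k,\qquad\mu_k=A_k\Pi_k+\mu_{k+1}.$$

If $\mu_{k+1}$ is carried by $T_{k+1}\mathbb Z$ and has weights in $[0,2y]$, then $|A_k-d_k|\le Cd_k/K$. Passing to $\mu_k$ then adds between $0$ and $2y/K$ to each weight. By descending induction, $\mu_k$ is a positive $L$-periodic measure on $T_k\mathbb Z$, its weights are at most $2y$, and
$$\|\mu_k\|\le Cd_k,\qquad0\le A_k\le2d_k,\qquad|A_k^{(s)}|\le C\ell_k^{-s}\quad(0\le s\le N).$$
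Moreover, $\mu_1(\{0\})\ge y$ and $\|\mu_1-\Pi_1\|\le Cd_2\le CK^{-3}$.

### B.2. Action of scattering layers

We use two classes of complex functions.

- A *$k$-train* is $\mu_k\star G$, where $\|G\|_1\le C$ and $G$ is supported in $[-T_k,T_k]$.
- For $k<m$, a *$k$-mixture* is $A_kP+\mu_{k+1}\star G$, where $P$ is a $T_k$-periodic function, $\|P\|+\|G\|_1\le C$, and $G$ is supported in $[-CKT_k,CKT_k]$.

Both have norm at most $Cd_k$. The constants in these definitions will be enlarged a bounded number of times.

**Lemma B.1.** *Let $k<m$.*

1. *A $k$-train equals a $k$-mixture up to a negligible error.*
2. *If $f$ is a $k$-mixture and $2^j\le KT_k$, then $U_jf\approx g$ for a $k$-mixture $g$.*
3. *If $f$ is a $k$-mixture and $2^j>KT_k$, then $U_jf\approx U_jg$ for a $(k+1)$-train $g$.*
4. *Let $f$ be a $k$-train. If $KT_k<2^j\le T_{k+1}/2$, then $U_jf\approx g$ for a $(k+1)$-train $g$. If $2^j>T_{k+1}/2$, then $U_jf\approx0$.*

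*Proof.* Let $P$ be a $T_k$-periodic function or measure, and let $h$ be supported in $[-KT_k,KT_k]$, with $\|P\|+\|h\|_1\le C$. For $|t-u|\le KT_k$,
$$|A_k(t)-A_k(u)|\le CKT_k\ell_k^{-2}\,\mu_{k+1}([u-2\ell_k,u+2\ell_k]).$$
Integrate against $|h(t-u)|\,dt\,|P|(du)$. Since $|P|$ gives mass at most $C\ell_k$ to an interval of length $4\ell_k$,
$$\|(A_kP)\star h-A_k(P\star h)\|\le CKT_kd_{k+1}/\ell_k,\tag{12}$$
which is negligible by (11). Taking $P=\Pi_k$ proves (1), in the form
$$\mu_k\star G\approx A_k(\Pi_k\star G)+\mu_{k+1}\star G.\tag{13}$$

For (2), estimate (12) gives
$$f\star\psi_j\approx A_k(P\star\psi_j)+\mu_{k+1}\star(G\star\psi_j).$$
The pulses of the last term lie in disjoint intervals of length $CKT_k$ around $T_{k+1}\mathbb Z$. The modulus of the right-hand side equals
$$A_k|P\star\psi_j|+\mu_{k+1}\star|G\star\psi_j|$$
outside these intervals, and differs from it by at most $2A_k|P\star\psi_j|$ inside. The error has norm at most $Cd_kKT_k/T_{k+1}$, which is negligible.

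For (3), let $p$ be the mean of $P$. Write $P-p=Q^{(N)}$, with $Q$ periodic and $|Q|\le CT_k^N$. Integrating by parts $N$ times gives
$$|(A_k(P-p))\star\psi_j|\le CT_k^N\min(\ell_k,2^j)^{-N}\le CK^{-N}.$$
Since $A_k\star\psi_j=-\mu_{k+1}\star\chi_k\star\psi_j$, we obtain
$$f\star\psi_j\approx\mu_{k+1}\star\widetilde G\star\psi_j,\qquad\widetilde G=G-p\chi_k,\tag{14}$$
and $\widetilde G$ is supported in $[-\ell_k,\ell_k]$.

For (4), combine (13) and (14), where now $p=\int G$. If $2^j\le T_{k+1}/2$, the pulses in (14) are disjoint, so $U_jf\approx\mu_{k+1}\star|\widetilde G\star\psi_j|$. Otherwise, Taylor's formula gives
$$\|\widetilde G\star\psi_j\|_1\le\|G\star\psi_j-p\psi_j\|_1+|p|\,\|\psi_j-\chi_k\star\psi_j\|_1\le C\frac{T_k}{T_{k+1}}+CK^{-N}.$$
Its product with $\|\mu_{k+1}\|$ is negligible. ∎

**Lemma B.2.** *Let $f_1$ be a $1$-train and $f_n=U_{j_n}f_{n-1}$ for $2\le n\le m$. If $K^5<2^{j_n}\le KL$, then $\|f_n\|\le CK^{-1}2^{-\gamma j_n}$.*

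*Proof.* We show by induction that, for arbitrary scales and up to a negligible error, $f_n$ has one of three forms:

- zero;
- a $k$-mixture with $k<n$ and $2^{j_n}\le KT_k$;
- an $n$-train with $2^{j_n}\le T_n$.

Negligible errors stay negligible under $U_{j_n}$. It is thus enough to apply $U_{j_n}$ to a $k$-train with $k\le n-1$, or to a $k$-mixture with $k\le n-2$. If $2^{j_n}\le KT_k$, parts (1) and (2) of Lemma B.1 give the second form. If $2^{j_n}>KT_k$ and $k=n-1$, part (4) gives the first or third form. In the remaining case, parts (1) and (3) replace the input by a $(k+1)$-train, and we repeat the argument. This stops after fewer than $n$ steps.

If $2^{j_n}>K^5=KT_1$, a nonzero form has an index $k\ge2$ with $2^{j_n}\le KT_k$. Its norm is at most $CK^{-2}T_k^{-\gamma}\le CK^{-1}2^{-\gamma j_n}$. Negligible errors obey the same bound when $2^{j_n}\le KL$. ∎

### B.3. Adding one family of bursts

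Fix a real Schwartz function $b$ whose Fourier transform vanishes near $0$ but not at $\pi$. Put
$$\beta=b(\cdot+1)-b,\qquad\theta_j=2^{-(H+\gamma)j}\,b\star\psi_j.$$
For every $s$,
$$\sup_j\int(1+|t|)^s|\theta_j(t)|\,dt<\infty.\tag{15}$$
For $j\le0$, the two vanishing moments of $\psi$ provide a factor $2^{2j}$. For $j\ge0$, write $b$ as a high derivative of a Schwartz function and transfer the derivatives to $\psi_j$.

For a positive measure $\nu$ whose period is a power of two, define
$$\mathcal S(\nu)=\sup_{2\le n\le m}\ \sup_{j_1,\ldots,j_n}2^{\gamma j_n}\bigl\|U[j_2,\ldots,j_n]\,|\nu\star\theta_{j_1}|\bigr\|.$$
This is finite, because integration by parts gives
$$\|f\star\psi_j\|\le C\min\bigl(1,(T2^{-j})^N\bigr)\|f\|\qquad\text{for }T\text{-periodic }f.\tag{16}$$

**Lemma B.3.** *Suppose that $\nu\star\beta\ne0$, and let $q>q_m$ and $\eta>0$. There is a positive measure $\nu'$, whose period is a power of two, such that*
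$$\|\nu'-\nu\|\le\eta,\qquad\mathcal S(\nu')\le\mathcal S(\nu)+\eta,\qquad\bigl\||\nu'\star\beta|^q\bigr\|>1/\eta.$$

*Proof.* Constants may now depend on $\nu$. Take $K$ larger than its period. Let $\kappa$ be the restriction of $\nu$ to $[K,T_1-K)$, and set
$$\nu'=T_1^{-1}\mu_1\star\kappa.$$
The measure $T_1^{-1}\Pi_1\star\kappa$ is $\nu$ with a fraction $2K^{-3}$ of its mass removed. Hence $\|\nu'-\nu\|\le CK^{-3}$. We examine the terms of $\mathcal S(\nu')$ in three ranges.

If $2^{j_n}\le K^5$, the term differs from the corresponding term of $\mathcal S(\nu)$ by at most $CK^{5\gamma-3}\le CK^{-1/2}$.

If $K^5<2^{j_n}\le KL$, replace $\theta_{j_1}$ by its restriction $\theta$ to $[-K,K]$. By (15), the error is at most $CK^{-N}$, which is negligible. Since $\kappa\star\theta$ is supported in $[0,T_1]$,
$$|\nu'\star\theta|=\mu_1\star\bigl(T_1^{-1}|\kappa\star\theta|\bigr)$$
is a $1$-train. Lemma B.2 bounds the term by $C/K$.

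If $2^{j_n}>KL$, then (16) and (11) bound the term by $CK^{1-N}L^\gamma\le C/K$.

It remains to bound the moment from below. Let $a=\mu_1(\{0\})\in[y,2y]$. We have $\nu'=(a/T_1)\nu$ on $[K,T_1-K)$, and $0\le\nu'\le(2y/T_1)\nu$ everywhere. Since $\beta$ decays rapidly,
$$\nu'\star\beta=(a/T_1)\bigl(\nu\star\beta+o(1)\bigr)\qquad\text{uniformly on }[2K,T_1-2K].$$
Thus $\||\nu'\star\beta|^q\|\ge cy^qT_1^{1-q}/L$. By (10), this tends to infinity with $K$ if $N$ is large enough. ∎

### B.4. Limit process

Let $\Omega$ be the inverse limit of the circles $\mathbb R/2^n\mathbb Z$, with its Haar probability measure. Translation on $\Omega$ is ergodic, since it is ergodic on each circle. Every function whose period is a power of two defines a stationary process on $\Omega$.

Start from $\nu_0=\sum_{x\in2\mathbb Z}\delta_x$. We have $\nu_0\star\beta\ne0$ because $\hat b(\pi)\ne0$. Apply Lemma B.3 repeatedly, with exponents $s_i=q_m+1/i$ and summable tolerances $\eta_i\le1/(i+1)$. The processes $X_i=\nu_i\star b$ converge for $\|\cdot\|$ to an ergodic stationary process $X$.

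Scattering moments are continuous for this norm. The uniform bound on $\mathcal S(\nu_i)$ therefore gives (3) for $2\le n\le m$. For $n=1$, it follows from $\|b\star\psi_j\|_1\le C\min(2^{2j},1)$.

The increment $X_i(1)-X_i(0)$ is bounded by some $M_i$, and its absolute moment of degree $s_i$ exceeds $i+1$. The function $\min(|x|,M_i)^{s_i}$ is Lipschitz. We can therefore choose all later tolerances small enough that
$$\mathbf E\min\bigl(|X(1)-X(0)|,M_i\bigr)^{s_i}\ge i.$$
If $q>q_m$, this gives $\mathbf E|X(1)-X(0)|^q\ge i-1$ for all large $i$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1. A fluctuation seminorm

For a stationary process or signed random measure $\pi$, define
$$[\pi]=\sup_{l\in\mathbb Z}2^{l/2}\|\pi\star\psi_l\|.$$
Clearly $[\pi\star G]\le[\pi]\,\|G\|_1$. We need two further estimates.

First, if $\pi$ is $R$-dependent, then
$$[\pi]\le CR^{-1/2}\bigl(\mathbf E\,|\pi|([0,R))^2\bigr)^{1/2}.\tag{17}$$
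For $2^l\le R$, use $\|\pi\star\psi_l\|\le C\|\pi\|$. For $2^l>R$, split the centered variable $\pi\star\psi_l(0)$ into $O(2^l/R)$ integrals over blocks of length $R$. Each is bounded by $C2^{-l}$ times the total variation on its block, and nonadjacent ones are independent. Bounding the variance gives (17).

Second, suppose that $\pi'$ is obtained from $\pi$ by a stationary rule which moves a mean mass $w$ per unit length through distances at most $\ell$. Then $\|(\pi'-\pi)\star\psi_l\|\le Cw\min(1,\ell2^{-l})$, so
$$[\pi'-\pi]\le Cw\ell^{1/2}.\tag{18}$$

### C.2. Merging and splitting pulses

Let $r$ be finite, $N=2r+5$, and $K$ a large integer. Put
$$y=K^{2N},\qquad L=K^{3N+4},\qquad n_i=K^{2N-i},\qquad\ell_i=30K^{2N+3+i}\quad(0\le i\le N).$$
Constants do not depend on $K$ or on wavelet scales.

We use Matérn's thinning [9]. Let $\mathcal M(\ell)$ consist of the points of a Poisson process of intensity $1/\ell$ which have no other point within distance $\ell$. This process is $2\ell$-dependent and has intensity $e^{-2}/\ell$.

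Give the points of $\mathcal M(K^3)$ independent weights: $K^i$ with probability $K^{-2i}$ for $1\le i\le N$, and $1$ otherwise. Let $\mu^0$ be the weighted measure, and $\pi_a^0$ the counting measure of the atoms of weight $a$. The $\mu^0$-mass of an interval of length $K^3$ has a bounded second moment. By (17),
$$\|\mu^0\|\le CK^{-3},\qquad[\mu^0]\le CK^{-3/2},\qquad[\pi_a^0]\le CK^{-3/2}/a.$$

Take an independent copy of $\mathcal M(L)$. Call one of its points $z$ *good* if, for every $i$, the interval $[z,z+\ell_i]$ contains at least $n_i$ atoms of weight $K^i$. These counts have means at least $2n_i$, and variances at most a constant times their means. By Chebyshev's inequality, good points have intensity at least $c/L$. Their intervals $[z,z+\ell_N]$ are disjoint.

At each good point $z$, select the first $n_i$ atoms of weight $K^i$ to its right, for every $i$. Modify the selected atoms as follows.

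- Merge the $y$ atoms of weight one into a single atom of weight $y$, located at the first of them.
- For $i\ge1$, split each atom of weight $K^i$, located at $x$, into $K$ atoms of weight $K^{i-1}$, located at $x,x+K,\ldots,x+(K-1)K$.

Let $\mu$ and $\pi_a$ be the resulting weighted and counting measures. They are stationary and $CL$-dependent, their atoms are at least $K$ apart, and $\|\mu\|=\|\mu^0\|$. We claim that
$$[\mu]+\sum_aa^{1/2}[\pi_a]\le CK^{-3/2}.\tag{19}$$

At each good point, a mass at most $(N+1)y$ is moved by at most $\ell_0$. Thus (18) gives $[\mu-\mu^0]\le Cy\ell_0^{1/2}/L\le CK^{-5/2}$.

For $a=K^i$ with $i<N$, we remove $n_i$ atoms of weight $a$ and create $Kn_{i+1}=n_i$ others, within distance $2\ell_{i+1}$. By (18),
$$a^{1/2}[\pi_a-\pi_a^0]\le CK^{i/2}n_i\ell_{i+1}^{1/2}/L\le CK^{-2}.$$
For $a=K^N$, we remove $K^N$ atoms per good point, and (17) bounds the same quantity by $CK^{3N/2}L^{-1/2}=CK^{-2}$. Finally, (17) gives $y^{1/2}[\pi_y]\le Cy^{1/2}L^{-1/2}\le CK^{-2}$. This proves (19).

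### C.3. Mean response to the pulses

Choose a nonzero real $b\in C_c^\infty(-1/2,1/2)$ with $r$ vanishing moments, and set $W=\mu\star b$. The function $g_j=b\star\psi_j$ is supported in $|t|\le(1+2^j)/2$. It is bounded by $C2^{2j}$ for $j\le0$ and by $C2^{-(r+1)j}$ for $j\ge0$. Hence
$$\|g_j\|_1\le C\min(2^{2j},2^{-rj}),\qquad\int|g_j|^{1/2}\le C\min(2^j,1),\tag{20}$$
and
$$\|W\|\le CK^{-3},\qquad\|W\star\psi_j\|\le CK^{-3}2^{Hj}.\tag{21}$$

For $u\in\mathbb C$, let
$$F_j(u)=\mathbf E|B_H\star\psi_j+u|-\mathbf E|B_H\star\psi_j|.$$
This function is $1$-Lipschitz, vanishes at $0$, and satisfies $\bigl|F_j(u)-|u|\bigr|\le C2^{Hj}$.

**Lemma C.1.** *Let $V$ be a fixed, finitely dependent stationary process, independent of the construction above, with $V$ and $V'$ bounded by a constant. For large $K$ and all $j$,*
$$D_j=F_j\bigl((V+W)\star\psi_j\bigr)-F_j(V\star\psi_j)\quad\text{satisfies}\quad[D_j]\le CK^{-H}2^{(H+1/2)j}.$$

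*Proof.* Suppose first that $2^j\le K/4$. The translates of $g_j$ by the atoms of $\mu$ are disjoint. If $a_x$ is the weight at $x$, then
$$D_j=\mu\star|g_j|+\sum_xR_x,\qquad R_x(t)=\rho\bigl(V\star\psi_j(t),\,a_xg_j(t-x)\bigr),$$
where $\rho(v,w)=F_j(v+w)-F_j(v)-|w|$. Since $|V\star\psi_j|\le C2^{Hj}$, the values which occur satisfy
$$|\rho(v,w)|\le C\min(|w|,2^{Hj})\le C2^{Hj/2}|w|^{1/2}.$$
By (20) and $H<1$,
$$\|R_x\|_1\le Ca_x^{1/2}2^{(H+1/2)j}.\tag{22}$$

By stationarity of $V$, the conditional mean of $\sum_xR_x$ given $\mu$ is $\sum_a\pi_a\star\overline R_a$, with deterministic kernels $\overline R_a$ obeying (22). By (19) and (20), this mean and $\mu\star|g_j|$ both have seminorm at most $CK^{-3/2}2^{(H+1/2)j}$.

Given $\mu$, the $R_x$ are independent for large $K$, because they depend on $V$ over intervals at least $K/2-1$ apart. Summing variances and using $\|R_x\star\psi_l\|_2\le\|R_x\|_1\|\psi_l\|_2$ gives
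$$\mathbf E\operatorname{Var}\Bigl(\sum_xR_x\star\psi_l(0)\Bigm|\mu\Bigr)\le C2^{(2H+1)j-l}\sum_aa\|\pi_a\|\le CK^{-3}2^{(2H+1)j-l}.$$
Thus $[D_j]\le CK^{-3/2}2^{(H+1/2)j}$.

Suppose now that $2^j>K/4$. Write $D_j=D^0+D^1$, where $D^0$ is defined like $D_j$ with $\mu^0$ in place of $\mu$. The process $D^0$ is $R$-dependent with $R=C(K^3+2^j)$, and $|D^0|\le\mu^0\star|g_j|$. By (17),
$$[D^0]\le CR^{1/2}K^{-3}\le C2^{j/2}.$$

The process $D^1$ is $R'$-dependent with $R'=C(L+2^j)$, and $|D^1|\le|\mu-\mu^0|\star|g_j|$. Its mass on an interval of length $R'$ is at most $Cy2^{-rj}R'/L$. Since $yL^{-1/2}=K^{r+1/2}$, estimate (17) gives
$$[D^1]\le CK^{r+1/2}2^{-rj}+C(y/L)2^{j/2}\le C2^{j/2}.$$
Finally, $2^{j/2}\le CK^{-H}2^{(H+1/2)j}$ in this range. ∎

### C.4. Superposition

Fix $\eta>0$. We construct independent processes $W_1,W_2,\ldots$ as above. If $\psi$ is $C^\infty$, we use $r=n$ at step $n$. At that step, Lemma C.1 applies with $V=W_1+\cdots+W_{n-1}$.

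By this lemma and (21), we can take $K$ so large at each step that $V=\sum_nW_n$ converges for $\|\cdot\|$ and, by telescoping,
$$\|V\star\psi_j\|\le\eta2^{Hj},\qquad[F_j(V\star\psi_j)]\le\eta2^{(H+1/2)j}\qquad\text{for all }j.\tag{23}$$
The increments of $X=B_H+V$ are a factor of a countable product of mixing flows, so they are mixing.

Each $g_j$ is nonzero, since $\hat b$ and $\Psi$ are nonzero entire functions. For fixed $j$ and large $K$, the atoms of weight $y$ give
$$\mathbf E|W\star\psi_j|^q\ge cy^q/L=cK^{2Nq-3N-4}.$$
The same bound holds for $W(1)-W(0)$. At step $n$, take $q=3/2+2/N+1/n$, and also choose $K$ so large that these moments exceed $n$ for the increment and for all $|j|\le n$.

The other summands of $X$ are independent of $W_n$ and have centered increments and wavelet coefficients. By Jensen's inequality, the corresponding moments of $X$ also exceed $n$. Letting $n\to\infty$ proves the assertion on infinite moments.

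### C.5. Gaussian fluctuations

The first inequality in (23) gives the first half of (6) for small $\eta$. For the second half, write $Z=B_H\star\psi_{j_1}$, $u=V\star\psi_{j_1}$ and
$$\Xi=\bigl(|Z+u|-|Z|\bigr)\star\psi_{j_2}(0).$$
Then $|\overline SX(j_1,j_2)-\overline SB_H(j_1,j_2)|\le\mathbf E|\Xi|$. The conditional mean $\mathbf E(\Xi\mid V)=F_{j_1}(u)\star\psi_{j_2}(0)$ is controlled by (23).

Given $V$, the gradient of $\Xi$ with respect to the white noise is
$$\nabla\Xi(s)=\int\psi_{j_2}(-t)\operatorname{Re}\bigl(\overline{w(t)}\,h_{j_1}(t-s)\bigr)\,dt,\qquad w=\frac{Z+u}{|Z+u|}-\frac Z{|Z|}.$$
We have $|w|\le2\min(1,|u|/|Z|)$. By self-similarity and (23),
$$\mathbf E|w|^2\le4\,\mathbf P\bigl(|B_H\star\psi|\le\sqrt\eta\bigr)+4\sqrt\eta.$$
Inequalities (4) and (5) give $\mathbf E\operatorname{Var}(\Xi\mid V)\le C2^{(2H+1)j_1-j_2}\,\mathbf E|w|^2$. Consequently,
$$|\overline SX(j_1,j_2)-\overline SB_H(j_1,j_2)|\le o(1)\,2^{Hj_1-(j_2-j_1)/2}\tag{24}$$
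as $\eta\to0$, uniformly in both scales.

By self-similarity, it remains to check that $\overline SB_H(0,l)\ge c2^{-l/2}$ for all $l\ge1$. For large $l$ this is contained in [4, Theorem 3.2]; we give a proof under the present assumptions.

With $j_1=0$, diagonalize the covariance of $(\operatorname{Re}Z(t),\operatorname{Im}Z(t))$. This gives $|Z(t)|^2=\sum_k\lambda_k\zeta_k(t)^2$, with one or two terms, where $\lambda_k>0$ and the $\zeta_k(t)$ are independent standard normal variables for each $t$. The modulus is even in each $\zeta_k$ and increasing in $\zeta_k^2$. Its projection on the second Wiener chaos is therefore $\sum_kc_k(\zeta_k^2-1)$, with $c_k>0$.

The covariance of this projection is
$$2\sum_{k,k'}c_kc_{k'}\bigl(\mathbf E\,\zeta_k(0)\zeta_{k'}(t)\bigr)^2.$$
It is continuous, nonnegative and nonzero. It is also integrable, because the spectral densities of the $\zeta_k$ are bounded and integrable by (5). Its Fourier transform is thus bounded below on some interval $[-\delta,\delta]$. Since $\Psi$ is entire and nonzero, $\Xi_0=|Z|\star\psi_l(0)$ satisfies
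$$\mathbf E|\Xi_0|^2\ge c\int_{-\delta}^{\delta}|\Psi(2^l\omega)|^2\,d\omega\ge c2^{-l}.$$
The proof of Proposition 2.1 gives $\mathbf E|\Xi_0|^4\le C2^{-2l}$. Hölder's inequality then yields $\mathbf E|\Xi_0|\ge c2^{-l/2}$. Together with (24), this proves (6) for small $\eta$. ∎
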